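# Patchwork Rejection with $n$ Strips: A Parity Law for the Beta Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

**Patchwork Rejection with $n$ Strips.** The region under a beta$(p,q)$ density with fixed $p,q>1$ is cut into at most $n$ vertical strips. These are stretched without change of area, reflected if desired, and stacked in a rectangle. The least rejection area $\rho_n$ depends on the parity of $\lceil p\rceil+\lceil q\rceil$. Finitely many strips can fill the rectangle if and only if $p$ and $q$ are integers with odd sum. If $\lceil p\rceil+\lceil q\rceil$ is odd and neither parameter is an integer, then $n^{-Cn}\le\rho_n\le\exp(-n^c)$ for large $n$. In all other cases $n^r\rho_n$ has a positive limit, which we determine; here $r$ is the largest even number below $\lceil p\rceil+\lceil q\rceil$.

*AMS Subject Classification:* 65C10, 41A25, 65D32.

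*Keywords and Phrases:* Random variate generation, beta distribution, patchwork rejection, optimal rejection constant.

**Patchwork–Verwerfung mit $n$ Streifen.** Die Fläche unter einer Beta$(p,q)$–Dichte mit festen $p,q>1$ wird in höchstens $n$ senkrechte Streifen zerlegt, die flächentreu gestreckt, wahlweise gespiegelt und in einem Rechteck gestapelt werden. Endlich viele Streifen können das Rechteck genau dann ausfüllen, wenn $p$ und $q$ ganze Zahlen mit ungerader Summe sind. Ist $\lceil p\rceil+\lceil q\rceil$ ungerade und kein Parameter ganzzahlig, so fällt der kleinste Verschnitt schneller als jede Potenz von $n$. In allen übrigen Fällen wird seine genaue Asymptotik bestimmt.

## 1 Introduction

Patchwork generators rearrange the region under a density until it nearly fills a simple figure. The idea appears in Minh [12] and Kemp [9]. Zechner & Stadlober [16] applied it to the beta distribution with one point reflection on each side of the mode, and extended it to other unimodal laws in [14]. The Monty Python method of Marsaglia & Tsang [11] also stretches a piece before fitting it in. These constructions use a few pieces and leave a small gap. We ask how small the gap can be made with $n$ pieces, and whether it can be closed.

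Without rearrangement the answer is known. Step hats with $n$ pieces have rejection area of order $n^{-1}$, and tangent hats of order $n^{-2}$; see Derflinger & Hörmann [3] and the books [5], [8]. Polynomial hats reach higher orders, but must then be sampled themselves. The rejection loop can also be removed by other means, such as the acceptance–complement method (Kronmal & Peterson [10]); for recent beta generators without loops see Devroye [6] and Greaves [7]. These methods do not say what a finite rearrangement can achieve, and we know of no earlier rates or lower bounds for that problem.

We keep the hat rectangular and the output affine in a uniform deviate. For a class of smooth densities on $[0,1]$, the best order is then that of the first even derivative which does not change sign. For the beta family this leads to a parity law. The gap can be closed for beta$(3,2)$, but has exact order $n^{-4}$ for beta$(3,3)$. For beta$(5,3.5)$, the example drawn in [16], the exact order is $n^{-8}$. For beta$(2.5,1.5)$ the gap decreases faster than every power of $n$ but never closes.

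Two tools are borrowed. Describing a fine partition by a limiting width function is usual in the choice of design points [3]. Turning approximate moment identities into exact ones by a topological argument is familiar from averaging sets and designs [1], [13].

Section 2 defines the patchworks and states the theorems. The sampling method and the algorithm follow in Sections 3 and 4, and their characteristics in Section 5. The proofs are in the appendix.

## 2 Patchworks with $n$ Strips

### 2.1 General Technique

Let $f$ be a continuous density on $[0,1]$. A *patchwork* is a partition of $[0,1]$ into finitely many oriented intervals, called strips. Let $c_i$ be their midpoints and $h_i$ their signed widths. Stretching strip $i$ to width 1, with its area unchanged, gives the *layer* $g_i$. The layers add up to the *stack* $S$:

$$g_i(u)=|h_i|\,f(c_i+h_iu),\qquad S(u)=\sum_i g_i(u),\qquad -\tfrac12\le u\le\tfrac12. \tag{1}$$

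Since $\int S=1$, the smallest rectangle containing the stack has the *waste* $\rho=\max S-1$. The patchwork is *perfect* if $\rho=0$. Let $\rho_n$ be the infimum of $\rho$ over all patchworks with at most $n$ strips.

A point reflection at $(x_2,f(x_2))$, as used in [16], stacks two adjacent strips of equal width and opposite orientation. Its validity condition $f(x_2+z)+f(x_2-z)\le2f(x_2)$ says that this stack is highest at $z=0$. Distributing the strips over several rectangles brings no gain: the rectangles can be stretched to width 1 and piled up, and the maximum of a sum is at most the sum of the maxima.

Put $d(x)=x(1-x)$. We call $f$ *regular* if it is non-constant, continuous on $[0,1]$ and analytic in $(0,1)$, and if $d^kf^{(k)}$ is bounded for each $k$. Its *order* $r(f)$ is the least even $r\ge2$ for which $f^{(r)}$ does not change sign in $(0,1)$, or $\infty$ if there is none. Then

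$$(x,w)\mapsto w^kf^{(k)}(x)\ \text{ takes both signs on }(0,1)\times\mathbb R,\qquad 1\le k<r(f). \tag{2}$$

For even $k$ this is the definition. For odd $k$ it holds because $f^{(k-1)}$ is not constant.

For even $r$, $w\ne0$ and $\lambda\in\mathbb R^{r-1}$ define

$$e(x,w)=w^r|f^{(r)}(x)|+\frac r{|w|},\qquad v(x,w)=\big(w^kf^{(k)}(x)\big)_{k=1}^{r-1}, \tag{3}$$

$$V(\lambda)=\int_0^1\inf_{w\ne0}\big(e(x,w)+\lambda\cdot v(x,w)\big)\,dx,\qquad V=\sup_\lambda V(\lambda). \tag{4}$$

Here $w$ stands for a rescaled strip width, and the multipliers $\lambda_k$ enforce the cancellation of the first $r-1$ derivatives of $S$. Replacing $w$ by $-w$ shows that the supremum is unchanged if $\lambda_k=0$ is imposed for odd $k$. Also $V(0)=(r+1)\int|f^{(r)}|^{1/(r+1)}$. If $f^{(r)}\not\equiv0$ has one sign, let

$$\kappa=\frac{((r/2)!)^4}{(r+1)(r!)^3}\times\begin{cases}1,& f^{(r)}\le0,\\ (r+2)/r,& f^{(r)}\ge0.\end{cases} \tag{5}$$

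**Theorem 1** *Let $f$ be regular and $r=r(f)$.*

(i) *If $r<\infty$ and $f^{(r)}\not\equiv0$, then no patchwork is perfect, and*

$$0<\kappa\Big(\frac{V(0)}{r+1}\Big)^{r+1}\le\liminf n^r\rho_n\le\limsup n^r\rho_n\le\kappa\Big(\frac V{r+1}\Big)^{r+1}<\infty. \tag{6}$$

*Moreover, $n^r\rho_n$ converges to the upper bound in* (6) *if, for some constant $C$,*

$$|f^{(k)}(x)|^r\le C\,|f^{(r)}(x)|^k,\qquad 0<x<1,\quad 1\le k<r. \tag{7}$$

(ii) *If $r<\infty$ and $f^{(r)}\equiv0$, then a perfect patchwork exists.*

(iii) *If $r=\infty$, then $\rho_n=O(n^{-k})$ for every $k$.*

In particular, a polynomial density has a perfect patchwork if and only if each of $f'',f^{(4)},\dots$ changes sign in $(0,1)$ or vanishes identically.

### 2.2 Application to the Beta Distribution

Let $p,q>1$ and

$$f(x)=x^a(1-x)^b/Z,\qquad a=p-1,\quad b=q-1,\quad A=\lceil a\rceil,\quad B=\lceil b\rceil, \tag{8}$$

where $Z$ is the normalizing constant. The sign changes of $f^{(k)}$ are zeros of Jacobi polynomials with general parameters, whose number is classical [15, §6.72]. The appendix contains a short direct proof of what we need.

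**Lemma 1** *The density* (8) *is regular.*

(i) *If $A+B$ is even, then $r(f)=A+B$. If $A+B$ is odd and exactly one of $a,b$ is an integer, then $r(f)=A+B+1$. In both cases* (7) *holds and $f^{(r)}$ has no zero in $(0,1)$. Its sign is $(-1)^A$ if $b$ is an integer, and $(-1)^B$ otherwise.*

(ii) *If $A+B$ is odd and $a,b$ are integers, then $r(f)=A+B+1$ and $f^{(r)}\equiv0$.*

(iii) *If $A+B$ is odd and neither $a$ nor $b$ is an integer, then $r(f)=\infty$.*

**Theorem 2** *Consider the beta$(p,q)$ density with fixed $p,q>1$.*

(i) *Suppose that $\lceil p\rceil+\lceil q\rceil$ is even, or that exactly one of $p,q$ is an integer. Let $r$ be the largest even number strictly below $\lceil p\rceil+\lceil q\rceil$. Then*

$$\lim_{n\to\infty}n^r\rho_n=\kappa\Big(\frac V{r+1}\Big)^{r+1}\in(0,\infty).$$

(ii) *If $p$ and $q$ are integers with odd sum, then a perfect patchwork exists. It exists for no other $p,q>1$.*

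(iii) *Suppose that $\lceil p\rceil+\lceil q\rceil$ is odd and neither parameter is an integer. Then there are $c,C>0$ such that $n^{-Cn}\le\rho_n\le\exp(-n^c)$ for all large $n$.*

Part (i) and the existence in (ii) follow from Theorem 1 and Lemma 1. Part (iii) is proved in Sections 6.4 and 6.5. The non-existence in (ii) follows from (i) and (iii).

## 3 Sampling Method

### 3.1 Sampling from the Stack

Let $\alpha=\max S$, and draw $(U,Y)$ uniformly from $[-\frac12,\frac12]\times[0,\alpha]$. If the point lies in layer $i$, deliver $X=c_i+h_iU$. If it lies above the stack, start again. One trial produces $(i,U)$ with sub-density $g_i(u)/\alpha$, so by (1) the output has density $f$.

For immediate acceptance, the rectangles of heights $m_i=\min g_i$ are taken out of the layers and placed at the bottom. Inside them $Y$ alone determines $X$, as in [16].

### 3.2 A Perfect Patchwork

For beta$(3,2)$ we have $f(x)=12x^2(1-x)$, and

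$$\frac16\sum_\pm f\Big(\frac{1\pm z}6\Big)+\frac1{12}\sum_{j=5,7,9,11}\ \sum_\pm f\Big(\frac{j\pm z}{12}\Big)=1,\qquad 0\le z\le1. \tag{9}$$

Indeed, every cubic satisfies $f(x+t)+f(x-t)=2f(x)+f''(x)t^2$. So the constant term in (9) is $\frac5{54}+\frac{49}{54}$, and the coefficient of $z^2$ is $\frac{12}{216}-\frac{96}{1728}=0$. With $z=u+\frac12$ this is a perfect patchwork of ten strips. It consists of five reflected pairs, and the one pair in the convex part of $f$ compensates the four in the concave part.

## 4 Algorithm SPR

The algorithm SPR (**S**tacked **P**atchwork **R**ejection) accepts any patchwork.

```
Initialization:
    Set α = max S, t_0 = 0;
    For i = 1,...,n: Set m_i = min g_i, t_i = t_(i-1) + m_i;

Generation:
 1. Immediate acceptance:
    Generate Y ~ U(0, α);
    If (Y < t_n) then
       Find i with t_(i-1) ≤ Y < t_i;
       Deliver X = c_i + h_i * ((Y - t_(i-1))/m_i - 1/2);
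 2. Search in the stack:
    Generate U ~ U(-1/2, 1/2) and Set Y = Y - t_n;
    For i = 1,...,n:
       Set X = c_i + h_i * U, Y = Y - (|h_i| * f(X) - m_i);
       If (Y < 0) then Deliver X;
 3. Rejection: Goto 1.
```

For a perfect patchwork Step 3 has probability zero. At most two uniforms are then needed, with arithmetic operations and comparisons only when $f$ is a polynomial.

## 5 Characteristics of Algorithm SPR

On average one variate takes $\alpha=1+\rho$ trials, $2\alpha-t_n$ uniforms and at most $n(\alpha-t_n)$ evaluations of $f$. For unimodal $f$, summing the oscillations over the strips gives

$$\alpha-t_n\le\rho+2\,\max f\cdot\max_i|h_i|. \tag{10}$$

Each family of patchworks constructed in Section 6.3 has $\max|h_i|=O(1/n)$. Hence, for a fixed beta density and any fixed even $r\le r(f)$, waste $O(n^{-r})$ is attained with $1+O(1/n)$ uniforms and $O(1)$ evaluations on average.

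**Table 1:** The exponent $r$ in $\rho_n\asymp n^{-r}$. The entry P marks a perfect patchwork, and $\infty$ marks case (iii) of Theorem 2.

| $p\backslash q$ | 1.5 | 2 | 2.5 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| 1.5 | 2 | | | | | |
| 2 | 2 | 2 | | | | |
| 2.5 | ∞ | 4 | 4 | | | |
| 3 | 4 | P | 4 | 4 | | |
| 5 | 6 | P | 6 | 6 | 8 | |
| 10 | 10 | 10 | 12 | P | P | 18 |

For $1<p,q\le2$ we have $r=2$ and $V=V(0)$, so that $n^2\rho_n\to\frac1{24}\big(\int|f''|^{1/3}\big)^3$. For example, $\rho_n\sim1/(2n^2)$ for beta$(2,2)$. For all other $p,q>1$ we have $\rho_n=O(n^{-4})$, which improves on the order of tangent hats.

**Remark.** The constants are not uniform in $(p,q)$, and the general constructions use a fixed point theorem. We make no claim about set-up or execution times. The exact decay in case (iii) of Theorem 2 remains open.

## 6 Appendix

The letters $c,C$ without subscript denote positive constants which may change from line to line.

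### 6.1 Proof of Lemma 1

Leibniz's rule gives

$$f^{(k)}(x)=\frac{k!}Z\sum_{j=0}^k(-1)^{k-j}\binom aj\binom b{k-j}x^{a-j}(1-x)^{b-k+j}, \tag{11}$$

so $f$ is regular. Let $z_k$ count the sign changes of $f^{(k)}$ in $(0,1)$. The function $f^{(k)}$ tends to zero at 0 if $k<A$, and at 1 if $k<B$. Rolle's argument therefore yields $z_{k+1}\ge z_k+1_{k<A}+1_{k<B}-1$ for $k<A+B$. Hence

$$z_k\ge\min(k,A)+\min(k,B)-k\ge1,\qquad 1\le k<A+B.$$

This proves $r(f)\ge A+B$, and also (ii).

We have $\binom aj>0$ for $j\le A$, and $(-1)^{j-A}\binom aj\ge0$ for $j\ge A$. For $k=A+B$ it follows that every non-zero term of (11) has the sign $(-1)^B$, and that the term $j=A$ is non-zero. The same holds for $k=A+B+1$ if $a$ is an integer and $b$ is not, since then only $j\le A$ contributes. Together with symmetry, this gives the orders and signs in (i).

It suffices to check (7) near the end points, say near 0. If $a$ is not an integer, then $|f^{(k)}|\asymp x^{a-k}$, so $|f^{(k)}|^r/|f^{(r)}|^k\asymp x^{a(r-k)}$ is bounded. If $a$ is an integer, then $f$ is analytic at 0, and the term $j=A$ shows that $f^{(r)}(0)\ne0$.

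In case (iii), let $k>A+B$ be even. Then $f^{(k)}$ has the sign $(-1)^A$ near 0 and the opposite sign $(-1)^B$ near 1. ∎

### 6.2 Proof of Theorem 1: Lower Bounds

Assume case (i). On $[-\frac12,\frac12]$ let $Q$ be the Gauss rule with $r/2$ nodes if $f^{(r)}\le0$, and the Lobatto rule with $r/2+1$ nodes if $f^{(r)}\ge0$. Both rules have positive weights with sum 1. Their Peano formulas [2] state that, for $g\in C^r[-\frac12,\frac12]$,

$$Qg-\int g=\mp\kappa\int g^{(r)}(u)P(u)\,du. \tag{12}$$

Here $P$ is a continuous probability density, and the minus sign belongs to the Gauss rule.

Put $\mu_i=\int|f^{(r)}(c_i+h_iu)|P(u)\,du$. Apply (12) to $g_i(\theta u)$, let $\theta\uparrow1$ and use Fatou's lemma. As $r$ is even, the orientation of a strip does not affect the sign of $g_i^{(r)}$. We obtain

$$\rho\ge QS-\int S\ge\kappa\sum_i|h_i|^{r+1}\mu_i>0. \tag{13}$$

Thus no patchwork is perfect.

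Now take patchworks with at most $n$ strips and $n^r\rho\to\beta<\infty$ along a sequence of $n$. Then $\max|h_i|\to0$. Otherwise some strips would converge to a non-degenerate interval, and by Fatou's lemma the sum in (13) would not tend to 0.

Fix $t>0$ and put $N=tn$, $w_i=Nh_i$. Choose a smooth probability density $K\le CP$ with compact support in $(-\frac12,\frac12)$, and let $\nu_{ik}=\int f^{(k)}(c_i+h_iu)K(u)\,du$. For $1\le k<r$, integration by parts gives

$$\sum_i|h_i|w_i^k\nu_{ik}=N^k\int S^{(k)}K=(-N)^k\int(S-\max S)K^{(k)}=O(N^k\rho)\to0.$$

Also $\sum|h_i|/|w_i|\le1/t$. Combining these facts with (13), we get for each $\lambda$

$$\frac{t^r\beta}\kappa+\frac rt\ \ge\ \limsup\sum_i|h_i|\Big(w_i^r\mu_i+\frac r{|w_i|}+\sum_{k=1}^{r-1}\lambda_kw_i^k\nu_{ik}\Big). \tag{14}$$

The sum is the integral over $[0,1]$ of the step function which equals the bracket on strip $i$. Fix $x\in(0,1)$ with $f^{(r)}(x)\ne0$. For the strip containing $x$ we have $\mu_i\to|f^{(r)}(x)|$ and $\nu_{ik}\to f^{(k)}(x)$. The bracket tends to $+\infty$ along any subsequence on which $|w_i|$ tends to 0 or $\infty$. Its lower limit is therefore at least $\inf_w(e+\lambda\cdot v)(x,w)$.

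For $\lambda=0$ the brackets are non-negative. Under (7), Jensen's inequality and $K\le CP$ give $|\nu_{ik}|\le C\mu_i^{k/r}$. Each bracket is then at least $z^r-C\sum_k|\lambda_k|z^k$ with $z=|w_i|\mu_i^{1/r}$, so the brackets are uniformly bounded below.

In either case Fatou's lemma shows that the right side of (14) is at least $V(\lambda)$. Taking the infimum over $t$ yields $(r+1)(\beta/\kappa)^{1/(r+1)}\ge V(\lambda)$. This proves both lower bounds. ∎

### 6.3 Proof of Theorem 1: Construction

Let $r$ be any even number with $2\le r\le r(f)$. A *profile* is a function $w:(0,1)\to\mathbb R\setminus\{0\}$ which is a step function on compact subintervals, and for which $e(x,w(x))$ and $v(x,w(x))$ are integrable. Denote the integrals by $e[w]$ and $v[w]$. By regularity, rounding $d^{\,r/(r+1)}$ down to a power of 2 gives a profile $w_*$.

**Lemma 2** *$V$ is finite. For each $\varepsilon>0$ there are profiles $w_1,\dots,w_M$ and a continuous map $\tau$ from a neighbourhood of $0\in\mathbb R^{r-1}$ to the probability vectors in $\mathbb R^M$, such that*

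$$\sum_j\tau_j(y)\,v[w_j]=y,\qquad\sum_j\tau_j(0)\,e[w_j]\le V+\varepsilon.$$

*Proof.* We first show that 0 is interior to the convex hull of the vectors $v[w]$. Otherwise there is $\lambda\ne0$ with $\lambda\cdot v[w]\ge0$ for all profiles. Let $\lambda_k$ be its first non-zero entry. Replacing $w$ by $tw$ and letting $t\downarrow0$ gives $\lambda_k\int w^kf^{(k)}\ge0$ for all profiles. By (2) there are a compact interval and a sign $s=\pm1$ with $\lambda_ks^kf^{(k)}<0$ on that interval. The profile equal to $s$ there and to $tw_*$ elsewhere gives a contradiction for small $t$.

Let $F(y)$ be the infimum of $\sum\tau_je[w_j]$ over finite convex combinations with $\sum\tau_jv[w_j]=y$. This function is convex, non-negative and finite near 0. Clearly $V(\lambda)\le F(0)$ for all $\lambda$, so $V<\infty$. A supporting hyperplane of $F$ at 0 gives a vector $\lambda$ with

$$F(0)\le e[w]+\lambda\cdot v[w]\qquad\text{for all profiles }w.$$

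Enumerate the non-zero rationals. On $[1/m,1-1/m]$ let $w(x)$ minimize $(e+\lambda\cdot v)(x,\cdot)$ among $w_*(x)$ and the first $m$ rationals, taking the first candidate in case of ties. Elsewhere let $w=w_*$. By analyticity this is a profile. Monotone convergence as $m\to\infty$ gives $F(0)\le V(\lambda)$. Hence $F(0)=V$.

Since $F$ is continuous at 0, there is a simplex with 0 in its interior such that $F<V+\varepsilon$ at the vertices. Represent each vertex by a convex combination of cost below $V+\varepsilon$, and interpolate with barycentric coordinates. ∎

Take these profiles, and put

$$E=\sum_j\tau_j(0)\int w_j^r|f^{(r)}|,\qquad L=\sum_j\tau_j(0)\int\frac1{|w_j|}.$$

The inequality of the arithmetic and geometric means gives

$$EL^r\le\Big(\frac{E+rL}{r+1}\Big)^{r+1}\le\Big(\frac{V+\varepsilon}{r+1}\Big)^{r+1}. \tag{15}$$

Let $\varepsilon'>0$. Choose a ball $|y|\le\theta$ in the domain of $\tau$ on which the sums defining $E$ and $L$, with $\tau(y)$ in place of $\tau(0)$, change by less than $\varepsilon'/2$. Let $0<\eta<\frac12$, $\delta=\eta^{r+2}$, and let $N\ge1/\eta$ be real. We define a patchwork for each $y$ in the ball.

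*The center.* Divide $[\delta,1-\delta]$ into cells on whose interiors all $w_j$ are constant. Split each cell into $M$ consecutive parts of relative lengths $\tau_j(y)$. Cut part $j$, from the left, into strips of signed width $w_j/N$ and one shorter, possibly empty, strip of the same orientation.

*The tails.* With $m=\lceil\eta N\rceil$, cut $[0,\delta]$ at the points $\delta(j/m)^{r+2}$, and treat $[1-\delta,1]$ symmetrically. The first strip has width at most $N^{-r-2}$. For $j\ge2$, the width of strip $j$ is at most $Cj^{r+1}N^{-r-2}$, and at most $C/j$ times its distance from 0. By regularity its layer satisfies $|g^{(k)}|\le Cj^{r+1-k}N^{-r-2}$. For $k\le r+1$ these bounds sum to at most $C\eta N^{-k}$, with $C$ independent of $\eta$.

Let $S_*$ be the stack without the two outermost layers. If $f$ is a polynomial, let $S_*=S$ instead; those layers and their derivatives are then $O(N^{-r-2})$. Put $M_k(y)=S_*^{(k)}(0)$. This is continuous in $y$, because strips appear and disappear with width zero.

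The contribution of the center to $N^kM_k$ is a Riemann sum for $\sum_j\tau_j(y)\int_\delta^{1-\delta}w_j^kf^{(k)}$. The number of its strips, divided by $N$, approximates the same expression with integrand $1/|w_j|$. Choose first $\eta$ small and then the cells fine. For all large $N$, uniformly in $|y|\le\theta$, we then have at most $(L+\varepsilon')N$ strips, and

$$\big|(N^kM_k)_{k=1}^{r-1}-y\big|\le\frac\theta2,\qquad N^r|M_r|\le E+\varepsilon',\qquad |S_*^{(r+1)}|+|S-S_*|=O(N^{-r-1}). \tag{16}$$

Let $\omega$ be the monic polynomial of degree $r$ with double zeros at the interior nodes of $Q$ and simple zeros at its end nodes, if any. In cases (ii) and (iii) either rule may be used. Define

$$G_k(y)=N^k\big(M_k(y)-M_r(y)\,\omega^{(k)}(0)/r!\big),\qquad1\le k<r.$$

By (16), the continuous map $y\mapsto y-G(y)$ takes the ball into itself for large $N$. Brouwer's theorem gives a point with $G(y)=0$. For this patchwork Taylor's formula reads

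$$S(u)=\text{const}+M_r\,\omega(u)/r!+O(N^{-r-1}). \tag{17}$$

Take $N=n/(L+\varepsilon')$.

*Case (i).* Let $r=r(f)$. Then $M_r\omega\le0$. Since $Q\omega=0$, formula (12) gives $|\int\omega|=\kappa\,r!$. Hence $\rho=\max S-\int S\le\kappa|M_r|+O(N^{-r-1})$, and

$$\limsup n^r\rho_n\le\kappa(E+\varepsilon')(L+\varepsilon')^r.$$

Let $\varepsilon'\to0$, apply (15), and let $\varepsilon\to0$.

*Case (ii).* Let $r=r(f)$. Now $S$ is a polynomial of degree below $r$, so $M_r=0$. The equation $G(y)=0$ says that $S$ is constant.

*Case (iii).* By (16) and (17), $\rho_n=O(n^{-r})$ for every even $r$. ∎

### 6.4 Proof of Theorem 2 (iii): Upper Bound

We now cancel $D$ derivatives with $D^C$ strips. This requires a quantitative form of (2). Write

$$\frac{f(x+s\,d(x))}{f(x)}=(1+(1-x)s)^a(1-xs)^b=\sum_{k\ge0}\phi_k(x)s^k. \tag{18}$$

Here $\phi_k=d^kf^{(k)}/(k!f)$ is a polynomial of degree at most $k$, with $\phi_k(0)=\binom ak$ and $\phi_k(1)=(-1)^k\binom bk$. Let $R=[0,1]\times[-1,1]$ and $\phi(x,s)=(\phi_k(x)s^k)_{k=1}^D$.

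We use two classical facts [4] about a polynomial $T$ of degree at most $D$, with maximum norm $\|T\|$ on $[-1,1]$. Markov's inequality is $\|T'\|\le D^2\|T\|$. Bernstein's bound is $|T|\le\varrho^D\|T\|$ on and inside the ellipse with foci $\pm1$ and sum of semi-axes $\varrho$.

**Lemma 3** *In case* (iii) *there is $\gamma>0$ such that, for all $D\ge2$ and $\lambda\in\mathbb R^D$, the polynomial $\Phi=\lambda\cdot\phi$ satisfies $\max_R\Phi\ge D^{-\gamma}\max_R|\Phi|$.*

*Proof.* By symmetry assume $a<b$, so that $A<B$. Write $X\preceq Y$ if $X\le D^CY$ with $C=C(a,b)$.

For $\lambda\ne0$ we have $\max\Phi>0$: apply (2) to the first non-zero $\lambda_k$ and take $|s|$ small. By compactness,

$$\max_R\sum_{k=1}^B\xi_k\phi_k(x)s^k\ge c\max_k|\xi_k|,\qquad\xi\in\mathbb R^B. \tag{19}$$

Normalize $\max|\Phi|=1$, and write $\max\Phi=\varepsilon^{B+1}$ and $\varepsilon_1=\varepsilon^{1/(B+1)}$. It suffices to show $1\preceq\varepsilon_1$.

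(a) Let $\Psi$ be the part of $\Phi$ with $k>B$. Taylor's formula and Markov's inequality give $|\Psi|\preceq|s|^{B+1}$. Hence $(\Phi-\Psi)(x,\varepsilon s)\preceq\varepsilon^{B+1}$ on $R$. By (19), $|\lambda_k|\preceq\varepsilon$ for $k\le B$. Therefore

$$|\Phi-\Psi|\preceq\varepsilon,\qquad\Psi^+\preceq\min(\varepsilon,|s|^{B+1})\le\varepsilon_1|s|^B. \tag{20}$$

(b) Let $T(s)=\Psi(0,s)$ and $dm=t^{-b-1}(1-t)^{b-a-1}dt$ on $(0,1)$. Euler's beta integral gives, for $k>B$,

$$\binom bk=\frac{\Gamma(-a)}{\Gamma(-b)\,\Gamma(b-a)}\binom ak\int t^k\,dm.$$

The signs of $\Gamma(-a)$ and $\Gamma(-b)$ are $(-1)^A$ and $(-1)^B$. As $A+B$ is odd, the constant factor is negative. Thus $\Psi(1,\mp1)=-c\int T(\pm t)\,dm$.

Since $B>b$, (20) now gives both $\int T^+(\pm t)\,dm\preceq\varepsilon_1$ and $-\int T(\pm t)\,dm\preceq\varepsilon_1$. Consequently $\int|T(\pm t)|\,dm\preceq\varepsilon_1$. By Markov's inequality, $|T|\ge\|T\|/2$ on an interval of length $1/(4D^2)$ contained in $[0,1]$ or in $[-1,0]$. Every interval of this length in $[0,1]$ has $m$-measure at least $D^{-C}$. Hence $\|T\|\preceq\varepsilon_1$.

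(c) Let $W(s)=\sum_{k>B}\lambda_ks^k$. Comparison of coefficients shows that

$$W(-s)=\frac{\Gamma(-a)}{\Gamma(A-a)}\,s^{A+1}\int_0^1T^{(A+1)}(st)(1-t)^{A-a-1}dt,$$

so $\|W\|\preceq\varepsilon_1$. By (18),

$$\Psi(x,s)=\frac1{2\pi\mathrm i}\oint W(sz)\Big(1+\frac{1-x}z\Big)^a\Big(1-\frac xz\Big)^b\frac{dz}z.$$

The integrand is analytic outside $[-1,1]$, so we may integrate over the ellipse with $\varrho=1+1/D$. There $|z|\ge1/(2D)$ and $|W(sz)|\le3\|W\|$. Thus $|\Psi|\preceq\varepsilon_1$, and (20) gives $1=\max|\Phi|\preceq\varepsilon_1$. ∎

Let $\|\cdot\|_*$ be the norm on $\mathbb R^D$ dual to $\lambda\mapsto\max_R|\lambda\cdot\phi|$. On $R$ we have $\|\phi\|_*\le1$ and $\phi(x,0)=0$. By Markov's inequality, $\phi$ is Lipschitz with constant $2D^2$ in each variable.

By Lemma 3 and separation, the convex hull of $\phi(R)$ contains the ball $\|y\|_*\le D^{-\gamma}$. Take an Auerbach basis $e_1,\dots,e_D$, that is, a basis of unit vectors whose coordinate functionals have norm 1. By Carathéodory's theorem each $\pm D^{-\gamma}e_l$ is a convex combination of $D+1$ values of $\phi$. Splitting the coordinates of $y$ into positive and negative parts, we obtain $O(D^2)$ points $(x_j,s_j)\in R$ and continuous functions $\tau_j\ge0$ with

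$$y=\sum_j\tau_j(y)\,\phi(x_j,s_j),\qquad\sum_j\tau_j(y)\le D^{\gamma+1}\|y\|_*. \tag{21}$$

Let $D$ be large, and set $\ell=D^{-\gamma-6}$, $\theta=\ell^{a+b+3}$, $\sigma=\theta\ell$. Choose disjoint intervals $J_j\subset[\ell,1-\ell]$ of length $\ell^2$, within distance $O(D^2\ell)$ of $x_j$. On each of them $f$ and $d$ vary by a factor $1+O(\ell)$. Choose $s_j'$ with $|s_j'-s_j|\le\ell$ and $\ell\le|s_j'|\le1$.

For $\|y\|_*\le\theta$, let $J_j(y)$ be the initial subinterval of $J_j$ on which $f$ has mass $\tau_j(y)$. It exists because $J_j$ has mass at least $c\ell^{a+b+2}$, whereas $\tau_j(y)\le D^{-5}\ell^{a+b+2}$. Form a patchwork from three kinds of strips.

- Cut $J_j(y)$, from the left, into strips of signed width $\sigma s_j'\min_{J_j}d$ and one shorter strip of the same orientation.
- Cut the rest of $[2^{-D},1-2^{-D}]$ along a fixed grid whose cells have length at most $\sigma^2$ times the minimum of $d$ on the cell. A geometric grid with $O(D/\sigma^2)$ cells will do.
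- Add the two end strips of width $2^{-D}$.

The last two kinds are oriented positively. There are at most $D^C$ strips in all.

Let $S_*$ be the stack without the end strips, and let $G(y)=\big(\sigma^{-k}S_*^{(k)}(0)/k!\big)_{k=1}^D$. This is continuous in $y$. By (18), a strip with midpoint $x$ and signed width $h=\sigma s\,d(x)$ contributes $|h|f(x)\phi(x,s)$ to $G$. All these strips have $|s|\le1$.

For the full strips in $J_j(y)$, the point $(x,s)$ is within $O(D^2\ell)$ of $(x_j,s_j)$, and $|h|f(x)$ is $1+O(\ell)$ times the mass of the strip. The shorter strips have total length $O(D^2\sigma)$. The grid strips have $|s|\le\sigma$, so together they contribute $O(D^2\sigma)$. By (21),

$$\|G(y)-y\|_*=O(D^4\ell\cdot D^{\gamma+1}\theta)+O(D^2\sigma)=O(\theta/D).$$

For large $D$, Brouwer's theorem gives $y$ with $G(y)=0$.

By (18), $S_*$ is analytic in the unit disc and bounded there by $2^{a+b}\max f$. Its first $D$ derivatives vanish at 0. Schwarz's lemma yields $|S_*(u)-S_*(0)|\le C2^{-D}$ for $|u|\le\frac12$, and the end strips add $O(2^{-D})$. So $D^C$ strips achieve waste $O(2^{-D})$. This proves $\rho_n\le\exp(-n^c)$ for large $n$. ∎

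### 6.5 Proof of Theorem 2 (iii): Lower Bound

Consider any patchwork with at most $n$ strips, $n\ge2$. With principal powers in (8), $S$ extends analytically to the upper half-plane and continuously to its closure. There $|S(z)-1|\le C|z+\mathrm i|^{a+b}$, with $C\ge1$ independent of the patchwork.

Put $F=(S-1)/(C(z+\mathrm i)^{a+b})$, so that $|F|\le1$. We have $\int_{-1/2}^{1/2}|S-1|\le2\rho$. The Poisson inequality for $\log|F|$ and Jensen's inequality give, for $y\ge1$,

$$\log|F(\mathrm iy)|\le\frac1{2\pi y}\int_{-1/2}^{1/2}\log|F(u)|\,du\le\frac{\log(2\rho)}{2\pi y}. \tag{22}$$

It suffices to find $y\in[1,Cn]$ with $|S(\mathrm iy)-1|\ge c$, for then (22) yields $\rho\ge n^{-Cn}$.

Let $\psi(x,t)=\operatorname{Re}f(x+\mathrm it)$, which is even in $t$. Then $\operatorname{Re}S(\mathrm iy)=\sum_i|h_i|\,\psi(c_i,|h_i|y)$. For $t\ge2$ the binomial series gives

$$\psi(x,t)=\sum_{j\ge0}\beta_j(x)\cos\big(\tfrac\pi2(a-b-j)\big)\,t^{a+b-j}. \tag{23}$$

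The coefficients $\beta_j(x)$ are real and uniformly bounded, and $\beta_0=1/Z$. Two cases are considered.

(a) Suppose that $a-b$ is not an odd integer. Then the leading term of (23) is non-zero. For one fixed sign we have $\pm\psi(x,t)\ge ct^{a+b}-C$ for all $t\ge0$. Since $\sum|h_i|^{1+a+b}\ge n^{-a-b}$, it follows that $|\operatorname{Re}S(\mathrm iy)|\ge2$ when $y$ is a large constant multiple of $n$.

(b) Suppose that $a-b$ is an odd integer. Then (23) has no term $t^0$. Indeed, if $a+b$ is an integer, then $b$ is half an odd integer, and the cosine for $j=a+b$ is $\cos\pi b=0$. Define $\chi_l$ by

$$\sum_l\chi_lX^l=\prod_{0\le j<a+b}\frac{X-2^{a+b-j}}{1-2^{a+b-j}}.$$

Then $\sum\chi_l=1$, and all positive powers of $t$ cancel in $\sum_l\chi_l\psi(x,2^lt)$. The modulus of this sum is therefore at most $Ct^{-\vartheta}$ for all $t>0$, with some $\vartheta\in(0,1]$. Hence

$$\Big|\sum_l\chi_l\operatorname{Re}S(\mathrm i2^ly)\Big|\le Cy^{-\vartheta}\sum_i|h_i|^{1-\vartheta}\le C(n/y)^\vartheta\le\tfrac12$$

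when $y$ is a large constant multiple of $n$. As $\sum\chi_l=1$, one of the finitely many values $|S(\mathrm i2^ly)-1|$ is at least $1/(2\sum|\chi_l|)$. ∎
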